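\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath}
\usepackage{enumitem}

\newcommand{\HDQL}{\mathsf{HDQL}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Prop}{\mathtt{Prop}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\at}[1]{@_{#1}\,}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\pcase}[1]{\par\smallskip\noindent[\,\emph{#1}\,]\ }

\begin{document}

\title{Capturing algebraic polynomial time by logic programs in hybrid-dynamic quantum logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the expressive power of two Horn fragments of hybrid-dynamic quantum logic.
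The input of a program is a frame: a Hilbert space of finite dimension $d$ with finitely many gates and projective measurements, but no basis.
Propositional symbols denote subspaces, and programs use an ancilla of $O(\log d)$ qubits that controls the operations of the frame.
Time is counted in unit-cost arithmetic operations.
We prove that, on irreducible frames, propositional Horn clauses define exactly the isomorphism-invariant queries computable in time polynomial in $d$ with field operations, conjugation and equality tests.
This holds although in some irreducible frames no such program singles out even one line.
We then consider first-order clauses without Kleene star and quantum connectives.
Their initial models are computable in polynomial time if real roots of polynomials can be extracted.
Given a reference system and a Bell measurement, they define exactly the invariant queries of this complexity, on all frames.
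The Bell measurement cannot be dropped.
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we ask what can be computed by logic programs in the hybrid-dynamic quantum logic ($\HDQL$) of G\u{a}in\u{a}~\cite{Gai}, which builds on the dynamic quantum logic of Baltag and Smets~\cite{BS}.
A program is a set of Horn clauses.
It runs over a Hilbert space with gates and measurements, which we call a \emph{frame}, and its meaning is its initial model.
G\u{a}in\u{a} proposes such programs as the core of an executable specification language, and studies their model theory~\cite{Gai} and proof theory~\cite{Gai2}.
This leaves two questions: how much does execution cost, and which properties can a program express?

For classical programs without function symbols, both questions have the same answer.
On ordered finite structures, least fixed points express exactly the polynomial-time queries~\cite{Imm,Var,Pap}.
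Whether any logic does so without an order is the problem of Chandra, Harel and Gurevich~\cite{CH,Gur}.
Fixed-point logic with counting does not~\cite{CFI}, and according to a recent preprint neither does choiceless polynomial time~\cite{OAI}.
In a Hilbert space, the counterpart of an order is a basis.
A quantum version of the classical theorem meets two obstacles:
\begin{enumerate}
\item A machine reads the matrix entries of the gates, to which a program has no access.
The usual remedy is to define an order within the logic.
Its analogue fails for propositional programs: there is an irreducible frame on one qubit in which none of them singles out a line (Example~\ref{ex:quat}).
\item A first-order clause quantifies over a continuum of states, and its terms are nonlinear.
The general algorithms for real polynomial systems would need time exponential in the dimension to apply it even once.
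\end{enumerate}

We overcome both.
Throughout, frames have finite dimension $d$, all propositional symbols denote subspaces, and time is the number of unit-cost arithmetic operations as a function of $d$.
A \emph{query} assigns a subspace to each frame, invariantly under isomorphisms.
Programs work with an ancilla made of one qutrit, which controls the operations of the frame, and a fixed number of counters of size polynomial in $d$.
The counters play the role of the number sort in fixed-point logic with counting; they provide no basis of the frame.
\begin{itemize}
\item On irreducible frames, the propositional clauses
$[\alpha_1]r_1\wedge\dots\wedge[\alpha_m]r_m\Rightarrow[\alpha_0]r_0$
define exactly the queries computable in polynomial time with field operations, conjugation and equality tests.
On arbitrary frames, programs whose answer is independent of the counter size, once it exceeds $d$, define exactly those among these queries that commute with direct sums (Theorem~\ref{th:basic}).
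\item A fixed set of first-order clauses without Kleene star, quantum negation and Sasaki hook is executable in polynomial time on a machine that also extracts real roots (Theorem~\ref{th:exec}).
Given a reference system and a Bell measurement, these programs define exactly the queries of this complexity, on all frames (Theorem~\ref{th:upper}).
Without the Bell measurement, they cannot express the parity of the rank of a projection (Proposition~\ref{pr:parity}).
\end{itemize}

The proof of the first result does not construct a basis of the frame.
The program computes the multiplication table of the algebra of operators, builds a representation of this algebra over a function field, and runs the given machine on that representation.
The machine is only known to be correct on genuine frames.
Since the unitary group is Zariski dense in the space of matrices, it is also correct on a generic conjugate, and its answer descends to the original frame.

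To our knowledge, these are the first capturing theorems for the logic of subspaces.
The closest result in spirit is Otto's logic for bisimulation-invariant polynomial time~\cite{Otto}, with commutation with direct sums in the place of bisimulation invariance.
Herrmann and Ziegler~\cite{HZ} relate quantum logic to computation over the reals; they study satisfiability rather than the expressive power of recursion.

\section{Frames and machines}\label{sec:frames}

Fix finite sets $U$ of gate symbols and $Q$ of measurement symbols, and let $G=U\cup Q$.
A \emph{frame} $\W$ is a complex Hilbert space $H$ of finite dimension $d\geq1$ with an operator $\hat g$ for each $g\in G$.
These operators, the \emph{generators}, are unitary for $g\in U$ and orthogonal projections for $g\in Q$.
An isomorphism of frames is a unitary map that intertwines the generators.

Let $\A(\W)\subseteq\End(H)$ be the unital algebra generated by the $\hat g$.
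It is closed under adjoints, since $\hat u^{-1}$ is a polynomial in $\hat u$.
Hence every frame is an orthogonal direct sum of \emph{irreducible} frames, which have no invariant subspaces other than $0$ and $H$.
We recall Burnside's theorem and the bicommutant theorem.

\begin{theorem}\label{th:burnside}
If $\W$ is irreducible then $\A(\W)=\End(H)$.
For any $\W$, an operator that commutes with all automorphisms of $\W$ belongs to $\A(\W)$.
\end{theorem}

A \emph{query} $F$ on an isomorphism-closed class of frames assigns to each $\W$ in the class a subspace $F(\W)\subseteq H$, so that $h(F(\W))=F(\W')$ for every isomorphism $h:\W\to\W'$.
Properties of frames are the queries with values $0$ and $H$.
A query on all frames is \emph{additive} if $F(\W\oplus\W')=F(\W)\oplus F(\W')$.

\subsection{Machines}
A \emph{field machine} is a Blum--Shub--Smale machine~\cite{BCSS} over $\CC$ with the constants $0,1,i$, the field operations, conjugation and equality tests.
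A \emph{root machine} can also list the real roots of a nonzero real polynomial in increasing order.
In particular, it can compare real numbers.
A machine \emph{computes} $F$ if, given the matrices of the generators in any orthonormal basis, it returns the matrix of the orthogonal projection onto $F(\W)$ in that basis.
Polynomial-time machines are clocked, so that they halt on all inputs.

We may assume that a root machine uses its extra instruction only in a \emph{restricted form}: on a real polynomial with exactly one root in $[0,\infty)$, to obtain this root.
Indeed, the restricted form gives $|a|$ from $t^2-a^2$, and hence signs.
Given $p$ of degree $m$, we find the real roots of $p'$ recursively, and cut at these points an interval that contains all real roots of $p$ in its interior.
On each piece $[a,b)$ the polynomial $p$ is strictly monotone, so signs tell whether it has a root there.
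If it does, the root is $(a+bt)/(1+t)$, where $t$ is the only nonnegative root of $(1+t)^mp\big((a+bt)/(1+t)\big)$.

\subsection{Circuits}
A \emph{circuit} is a straight-line program with the constants $1,i$ and the operations $a+b$, $ab$, $a^*$ and $a^+$, where $a^+$ is the Moore--Penrose inverse.
It can be evaluated in $\End(H)$ for any $H$.
On scalar operators it behaves as it does in $\CC$, where $0^+=0$.
If its inputs are the generators of $\W$, we write $C(\W)$ for its output.
A family $(C_n)$ is \emph{uniform} if a Turing machine prints $C_n$ in time polynomial in $n$.

The usual tableau construction~\cite{Poi} unrolls a polynomial-time field machine into a uniform family of circuits over $\CC$, with $1-aa^+$ as the zero test.
For a root machine, we add at each time step a \emph{root gate} that performs the restricted instruction.
It receives the polynomial $t$ whenever the machine is doing something else.
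Thus, on every input, each root gate receives a real polynomial with exactly one nonnegative root.

We use two further known results.

\begin{theorem}[Witness Theorem {\cite[Ch.~7]{BCSS}}]\label{th:witness}
There is a constant $\gamma$ with the following property.
Let $f\in\ZZ[x_1,\dots,x_p,t_1,\dots,t_l]$ be computed from $1$ and the variables by $\tau\geq1$ ring operations, and let $N$ be an integer with $\log_2N\geq\gamma(p+l)\tau^2$.
If $x\in\CC^p$ and $f(x,\cdot)$ is not the zero polynomial, then
$f(x,w^N,w^{N^2},\dots,w^{N^l})\neq0$ for some $w\in\{2,x_1,\dots,x_p\}$.
\end{theorem}

In~\cite{BCSS} the $x_j$ are algebraic numbers.
For fixed $f$ and $N$ the assertion is a first-order sentence, so it transfers from $\overline\QQ$ to $\CC$.

\begin{theorem}[Grigoriev and Pasechnik {\cite[Thm.~1.2]{GP}}]\label{th:GP}
Let $\Phi:\RR^m\to\RR^\kappa$ have components of degree at most $2$, and let $p$ be a real polynomial of degree at most $\delta$ in $\kappa$ variables.
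With $(\delta m)^{O(\kappa)}$ arithmetic operations and comparisons, one can compute real univariate representations of a finite subset of $\{x\mid p(\Phi(x))=0\}$ that meets every connected component.
\end{theorem}

Such a representation gives the coordinates of a point as rational functions of a specified real root of a polynomial.
A root machine can therefore compute the point itself.

\section{Quantum logic programs}

\subsection{Clauses}
Let $\Prop$ be a finite set of closed propositional symbols.
A \emph{valuation} on $\W$ assigns a subspace to each of them.
Terms are built from vector variables by the vector space operations, the inner product, the ring operations on scalars, the constant $i$, and the symbols in $G$.
As in~\cite{Gai}, $u(w)=\hat uw$ and $q(w)=\hat qw/\|\hat qw\|$; we put $q(w)=0$ when $\hat qw=0$.
The projection itself is given by a term, because $\hat qw=\ip{q(w)}{w}\,q(w)$.

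A \emph{clause} is a sentence
\[
\forall X\cdot\ \at{k_1}r_1\wedge\dots\wedge\at{k_m}r_m\Rightarrow\at{k_0}r_0\qquad(m\geq0),
\]
where $X$ is a finite set of vector variables, the $k_j$ are vector terms over $X$, and $\at{k}r$ says that $k\in r$.
A \emph{program} is a finite set of clauses.
A Horn clause of~\cite{Gai} over these terms and symbols unfolds into a program, provided that it contains no Kleene star, quantum negation or Sasaki hook.

A \emph{propositional clause} has the form
\[
[\alpha_1]r_1\wedge\dots\wedge[\alpha_m]r_m\Rightarrow[\alpha_0]r_0,
\]
where each $\alpha_j$ is a possibly empty sequential composition of symbols from $G$.
It is the clause with one variable $x$ and $k_j=\alpha_j(x)$.
If $\hat\alpha$ denotes the corresponding product of generators, it says that
$\hat\alpha_0\big(\bigcap_{j\geq1}\hat\alpha_j^{-1}(r_j)\big)\subseteq r_0$.

\subsection{Initial models}
Following~\cite{Gai}, a model over $\W$ is a quantum model, possibly of infinite dimension, together with a homomorphism from $\W$ into it.
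For our clauses, initiality has a direct proof.

\begin{lemma}\label{lem:init}
Every program $\Gamma$ is satisfied by a least valuation on $\W$, and this valuation is the initial model of $\Gamma$ over $\W$.
It is reached from the zero valuation in at most $|\Prop|\cdot d$ steps, each of which adds the conclusion of a violated instance of a clause.
If $\Gamma$ is propositional, the initial model commutes with direct sums of frames, and a field machine computes it in polynomial time.
\end{lemma}
\begin{proof}
Adding the conclusion of a violated instance to $r_0$ raises the dimension of $r_0$.
It also keeps the valuation below every valuation that satisfies $\Gamma$.
So the process stops at the least one.
Homomorphisms commute with terms, so any model of $\Gamma$ over $\W$ pulls back to a valuation on $\W$ that satisfies $\Gamma$.
The pullback contains the least valuation, which proves initiality.
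In the propositional case, we may instead repeat the updates
$r_0:=r_0+\hat\alpha_0\big(\bigcap_{j\geq1}\hat\alpha_j^{-1}(r_j)\big)$.
They commute with direct sums and require only Gaussian elimination.
\end{proof}

In particular, $\Gamma\models\at{w}r$ iff $w$ belongs to $r$ in the initial model.

\subsection{Ancillas}
Let $\W^{(3)}$ be the frame on $H^3=H\otimes\CC^3$ with the following generators; we call the three copies of $H$ \emph{tracks}:
\begin{itemize}
\item the controlled operations $(x,y,z)\mapsto(x,\hat gy,z)$ for $g\in G$;
\item the phase gate $(x,y,z)\mapsto(x,iy,z)$ and the permutations of the tracks;
\item the projections onto $\{(x,0,0)\mid x\in H\}$ and $\{(x,-x,0)\mid x\in H\}$.
\end{itemize}
For $n\geq2$, the frame $\W[n,c]$ on $H^3\otimes(\CC^n)^{\otimes c}$ adds $c$ \emph{counters} with values in $\ZZ_n$.
Its further generators are the cyclic increment $s_j$ of counter $j$, the projection $z_j$ onto the value $0$ of counter $j$, and the swaps of two counters.
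Its signature depends on $G$ and $c$, but not on $\W$ or $n$.

\begin{definition}
Let $\Gamma$ be a program over this signature with a distinguished symbol $\sy{ans}$. Put
\[
\Gamma_n(\W)=\{w\in H\mid \Gamma\models\at{(w,0,0)\otimes\ket{0\dots0}}\sy{ans}\text{ over }\W[n,c]\}.
\]
The program \emph{defines} $F$ if $F(\W)=\Gamma_{d+1}(\W)$ for all $\W$ in the domain of $F$.
It \emph{stably defines} $F$ if $F(\W)=\Gamma_n(\W)$ for all such $\W$ and all $n>d$.
\end{definition}

Each $\Gamma_n$ is a query, so every program defines a query.
For a propositional program, $\Gamma_n$ is additive by Lemma~\ref{lem:init}.

\subsection{Examples}
The clauses $[q]r$ and $r\Rightarrow[u]r$, for $u\in U$, describe the span of the states reachable by gates from the outcome $q$.
Reachability is the typical use of recursion.
In contrast, consider the properties ``$\tr\hat u=0$'', ``$d$ is prime'' and ``the Lie algebra generated by the operators $i\hat q$ contains $\mathfrak{su}(H)$''.
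They concern traces, dimensions and operators rather than states, and no clauses for them suggest themselves.
Field machines decide them in polynomial time, so by Theorem~\ref{th:basic} each is defined on irreducible frames by a propositional program.

\section{Basic level}

This section treats propositional programs.
We pass from circuits to programs, from multiplication tables to circuits, and from machines to multiplication tables.

\subsection{Programs evaluate circuits}
We encode operators by their graphs, as in von Neumann's coordinatization~\cite{vN}.

\begin{proposition}\label{pr:eval}
For every uniform family $(C_n)$ of circuits with inputs $G$, there is a propositional program $\Gamma$ such that $\Gamma_n(\W)=\ran C_n(\W)$ for all frames $\W$ and all $n\geq2$.
\end{proposition}
\begin{proof}
\pcase{Adjoints}
We compute the adjoint of each value alongside it, using $i^*=i^3$, $(a+b)^*=a^*+b^*$ and $(ab)^*=b^*a^*$.
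We also use $a^+=(a^*a)^+a^*$ and $(a^+)^*=a(a^*a)^+$.
After this, $^*$ is applied only to generators and $^+$ only to self-adjoint operators.

\pcase{Graphs}
Let $T_j\subseteq H^3$ be track $j$.
Let $\Gr_{jk}(a)$ consist of the triples with some $x$ on track $j$, with $-ax$ on track $k$, and with $0$ on the remaining track.
Then $T_1$ and $\Gr_{12}(1)$ are the images of $H^3$ under generators of $\W^{(3)}$.
Likewise, $\Gr_{12}(\hat g)$ and $\Gr_{12}(i)$ are images of $\Gr_{12}(1)$, and permutations change the indices.
For a gate $u$ we have $\Gr_{12}(\hat u^*)=\Gr_{21}(\hat u)$.
For all operators $a,b$ and all self-adjoint $h$, direct computation gives
\begin{align*}
\Gr_{13}(ba)&=\big(\Gr_{12}(a)+\Gr_{23}(b)\big)\cap(T_1+T_3),\\
\Gr_{12}(a+b)&=\Big(\big((\Gr_{12}(a)+T_3)\cap(\Gr_{13}(b)+T_2)\big)+\Gr_{23}(1)\Big)\cap(T_1+T_2),\\
\Gr_{12}(h^+)&=\big(\Gr_{21}(h)\cap(\Gr_{12}(h)+T_1)\big)+\big(\Gr_{12}(h)\cap T_1\big),\\
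0\oplus\ran a\oplus0&=\big(\Gr_{12}(a)+T_1\big)\cap T_2.
\end{align*}
In the third line, the two summands are the parts of the graph over $\ran h$ and over $\ker h$.
So $\ran C_n(\W)\oplus0\oplus0$ is the output of a uniform acyclic network whose nodes are $H^3$, sums, intersections, and images under generators of $\W^{(3)}$.
We number its nodes by $k$-tuples over $\{0,\dots,n-1\}$, for a fixed $k$.

\pcase{Counters}
Call a subspace \emph{diagonal} if it has the form $\bigoplus_{\bar a\in\ZZ_n^c}r(\bar a)\otimes\ket{\bar a}$.
Sums, intersections, and images and preimages under the generators of $\W[n,c]$ preserve diagonal subspaces.
Hence, in the initial model, each symbol $r$ is a family of subspaces $r(\bar a)\subseteq H^3$.

To give $r$ arity $m$, we add the clauses $r\Rightarrow[s_j]r$ for $j>m$.
They make $r(\bar a)$ depend only on $a_1,\dots,a_m$.
Regard the counters as variables.
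An atom $r(x_1,\dots,x_m)$ with distinct variables abbreviates $[\pi]r$, where the sequence of swaps $\pi$ brings these counters to the front.
An argument $x+1$ is obtained by prefixing an increment.
A clause in this notation says that, for all values of the variables, the conclusion contains the intersection of the premises.

Let $\sy{null}$ be a symbol that occurs in no conclusion, so that it denotes $0$.
Take the clauses
\begin{gather*}
[z_1]\sy{min},\qquad [z_1]\sy{null}\Rightarrow\sy{pos},\qquad \sy{min}(x+1)\Rightarrow\sy{max}(x),\qquad
\sy{min}(x)\wedge\sy{min}(y)\Rightarrow\sy{eq}(x,y),\\
\sy{eq}(x,y)\Rightarrow\sy{eq}(x+1,y+1),\qquad
\sy{eq}(x+1,y)\wedge\sy{pos}(y)\Rightarrow\sy{succ}(x,y).
\end{gather*}
They define the minimum, maximum, equality and successor relations on $\{0,\dots,n-1\}$, with $H^3$ for true and $0$ for false.
With these relations, Datalog defines every relation that is decidable in time polynomial in $n$~\cite{Pap}.
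Datalog rules are clauses in our notation, once repeated variables in atoms are removed by means of $\sy{eq}$.
We thus obtain symbols $\sy{Top}$, $\sy{Summand}$, $\sy{Meet}$, $\sy{Image}_f$ and $\sy{Out}$ that describe the wiring of the network, where $f$ ranges over the generators of $\W^{(3)}$.

\pcase{Evaluation}
Add the clauses
\begin{gather*}
\sy{Top}(\bar z)\Rightarrow\sy{val}(\bar z),\qquad
\sy{Summand}(\bar x,\bar z)\wedge\sy{val}(\bar x)\Rightarrow\sy{val}(\bar z),\\
\sy{Meet}(\bar x,\bar y,\bar z)\wedge\sy{val}(\bar x)\wedge\sy{val}(\bar y)\Rightarrow\sy{val}(\bar z),\\
\sy{Image}_f(\bar x,\bar z)\wedge\sy{val}(\bar x)\Rightarrow[f]\sy{val}(\bar z),\qquad
\sy{Out}(\bar x)\wedge\sy{val}(\bar x)\Rightarrow\sy{ans}.
\end{gather*}
Let $c$ be the largest number of variables in a clause.
By induction along the network, $\sy{val}(\bar z)$ is the value of node $\bar z$ in the initial model.
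The claim follows.
\end{proof}

\subsection{Circuits compute multiplication tables}
A circuit only adds, multiplies and inverts operators.
The next lemma shows how it can nevertheless obtain numerical information.

\begin{lemma}\label{lem:rel}
In time polynomial in $m$ and $n$, one can construct a circuit with the following property.
Given the generators of an irreducible frame of dimension at most $n$ and any $a_1,\dots,a_m\in\End(H)$, it outputs scalar operators $\pi_{jk}\cdot1$, for $1\leq j,k\leq m$, such that for all $c\in\CC^m$,
\[
\textstyle\sum_jc_ja_j=0\quad\text{iff}\quad\sum_jc_j\pi_{jk}=0\text{ for all }k.
\]
\end{lemma}
\begin{proof}
Let $K\subseteq H^m=H\otimes\CC^m$ be the least subspace that contains all $(a_1x,\dots,a_mx)$ and is invariant under all $\hat g\otimes1$.
By Theorem~\ref{th:burnside}, it is spanned by the vectors $(ba_1x,\dots,ba_mx)$ with $b\in\End(H)$ of rank one.
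These are the vectors $y\otimes(\ip{z}{a_jx})_j$ with $x,y,z\in H$.
The functionals $a\mapsto\ip{z}{ax}$ span the dual of $\End(H)$. Hence
\[
K=H\otimes L,\qquad L=\{(f(a_1),\dots,f(a_m))\mid f:\End(H)\to\CC\text{ linear}\}.
\]
The projection onto $K$ is therefore an $m\times m$ matrix of scalar operators $\pi_{jk}\cdot1$.
The columns of $\pi$ span $L$, which gives the stated equivalence.

It remains to compute this projection.
Let $E$ be an orthogonal projection on $H^m$, given as a matrix of operators.
Let $v:H\to H^m$ be a column of operators and put $v'=(1-E)v$.
Then $E+v'(v'^*v')^+v'^*$ is the projection onto $\ran E+\ran v$, and $v'^*v'$ is a single operator on $H$.
Start from $E=0$ and adjoin the column $(a_j)_j$ in this way.
Then perform $mn$ rounds, each of which adjoins all columns of the matrices $(\hat g\otimes1)E$ formed at the start of the round.
Each round raises the rank of $E$ until its range is $K$.
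\end{proof}

The \emph{table} of a basis $b_1,\dots,b_{d^2}$ of $\End(H)$ lists the coordinates in this basis of $1$, of the operators $\hat g$ and $\hat g^*$, and of all products $b_jb_k$.

\begin{proposition}\label{pr:table}
Let $\mathcal M$ be a polynomial-time field machine.
There is a uniform family $(C_n)$ such that, on each irreducible frame of dimension at most $n$, we have $C_n(\W)=\sum_jc_jb_j$.
Here $(b_j)$ is some basis of $\End(H)$ and $(c_j)$ is the output of $\mathcal M$ on its table.
The same holds for root machines if root gates with scalar arguments are allowed.
\end{proposition}
\begin{proof}
We maintain a list of $n^2$ operators, initially $(1,0,\dots,0)$.
In one round, we extend the list by all products $\hat gb$ with $b$ in the list, and apply Lemma~\ref{lem:rel}.
From the scalars $\pi_{jk}$, a field machine computes a $0/1$ matrix that selects a maximal independent sublist and pads it with zeros to length $n^2$.
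We unroll this machine and multiply the extended list by the matrix.
The span of the list grows until it is $\A(\W)=\End(H)$.
So after $n^2$ rounds the list is a basis followed by zeros.

Now apply Lemma~\ref{lem:rel} to the list together with $1$, the $\hat g$, the $\hat g^*$ and all products of two members.
From the resulting scalars, a field machine finds $d^2$ and the table.
It then runs $\mathcal M$ and pads the output with zeros.
Unrolling this computation gives the scalars $c_j$, and we form $\sum_jc_jb_j$.
\end{proof}

\subsection{Descent}
A table does not display any matrices of the frame.
We obtain matrices by passing to a larger field.

\begin{lemma}\label{lem:ff}
Consider a computation with field operations and zero tests in $\CC(t_1,\dots,t_l)$ that starts from the indeterminates and some given complex numbers.
A field machine can simulate it with polynomial overhead, and can output any of its values that lies in $\CC$.
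\end{lemma}
\begin{proof}
Store each value as a numerator and a denominator, both of them nodes of one division-free straight-line program in the indeterminates and the given numbers.
Each operation adds a bounded number of nodes.
To test a numerator for zero, evaluate it at the points of Theorem~\ref{th:witness}.
For $N$ a power of $2$, repeated squaring produces these points in polynomial time.
To output a constant, evaluate the quotient at one of these points at which the denominator does not vanish.
\end{proof}

\begin{proposition}\label{pr:descent}
Let $F$ be a query on irreducible frames that a field machine computes in polynomial time.
Then a polynomial-time field machine computes, from the table of any basis $(b_j)$, the coordinates of the projection $P$ onto $F(\W)$.
\end{proposition}
\begin{proof}
Unroll the machine for $F$ in dimension $d$ and push conjugation to the inputs.
We obtain a circuit $D$ without $^*$, whose inputs are the matrix entries of the list $\mathbf g$ of all $\hat g$ and $\hat g^*$.
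This circuit can be evaluated in any field that contains $\CC$, with $0^+=0$.
Let $\rho:\End(H)\to M_d(\CC)$ be the isomorphism given by some orthonormal basis.
It is used only in the analysis.

\pcase{Generic conjugates}
We claim that if the entries of a $d\times d$ matrix $Y$ are algebraically independent over $\CC$, then
\begin{equation}\label{eq:generic}
D\big(Y\rho(\mathbf g)Y^{-1}\big)=Y\rho(P)Y^{-1}.
\end{equation}
The values of the gates on the left belong to $\CC(Y)$.
Let $f$ be the product of $\det Y$ and of the numerators and denominators of all nonzero inputs and gate values.
If $y\in M_d(\CC)$ and $f(y)\neq0$, then by induction on the gates the substitution $Y\mapsto y$ commutes with the evaluation of $D$.
If $y$ is also unitary, then $y\rho(\mathbf g)y^{-1}$ presents $\W$ in another orthonormal basis, so \eqref{eq:generic} holds at $y$.
A polynomial in the matrix entries that vanishes on the unitary group is zero.
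Apply this to $f$ times the numerator of any entry of the difference of the two sides.
This proves the claim.

\pcase{A splitting field}
Let $a=\sum_jt_jb_j$ with indeterminates $t_j$.
Up to an invertible linear change of variables, $\rho(a)$ is the generic $d\times d$ matrix.
Its characteristic polynomial $\chi$ is irreducible over $\CC(t)$.
Indeed, by Gauss's lemma, a proper factorization would have monic factors in $\CC[t][\lambda]$, and it would specialize at a companion matrix to a proper factorization of $\lambda^d-s$ in $\CC[s][\lambda]$.
So $\chi$ is the minimal polynomial of $a$.
We compute it from the table as the first linear dependence among the powers of $a$.

Let $E_0=\CC(t)[\lambda]/(\chi)$, and consider the left ideal
\[
I=\{x\in\End(H)\otimes E_0\mid xa=\lambda x\}.
\]
Since $\chi$ is separable, $\lambda$ is a simple eigenvalue of $\rho(a)$.
If $\ell$ is a row eigenvector for $\lambda$, then $\rho(I)=\{v\ell\mid v\in E_0^d\}$.
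Thus $I$ is isomorphic to $E_0^d$ as a left module.
From the table we compute a basis of $I$, and the matrices $\sigma(b)$ of left multiplication on it, for $b$ among the $b_j$ and $\mathbf g$.
There is $S\in GL_d(E_0)$ such that $\sigma(b)=S\rho(b)S^{-1}$ for all these $b$.

\pcase{Running the machine}
Let $T$ be a $d\times d$ matrix of new indeterminates, and let $E=E_0(T)$.
The entries of $Y=TS$ are algebraically independent over $E_0$.
We evaluate $D$ on $T\sigma(\mathbf g)T^{-1}=Y\rho(\mathbf g)Y^{-1}$ and solve over $E$ the linear system
\[
\textstyle\sum_jc_j\,T\sigma(b_j)T^{-1}=D\big(T\sigma(\mathbf g)T^{-1}\big).
\]
The matrices on the left form a basis of $M_d(E)$.
By \eqref{eq:generic}, the unique solution is the coordinate vector of $P$, which has entries in $\CC$.

All this takes polynomially many operations in $\CC(t)$ and $E$.
Since $E=\CC(t,T)[\lambda]/(\chi)$ has degree $d$ over $\CC(t,T)$, each of them takes polynomially many operations in $\CC(t,T)$.
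Lemma~\ref{lem:ff} completes the proof.
\end{proof}

\subsection{The capturing theorem}

\begin{theorem}\label{th:basic}
For a query $F$ on irreducible frames, the following are equivalent:
\begin{enumerate}
\item a field machine computes $F$ in polynomial time;
\item there is a uniform family $(C_n)$ such that $C_n(\W)$ is the projection onto $F(\W)$ for all irreducible $\W$ with $d<n$;
\item a propositional program stably defines $F$;
\item a propositional program defines $F$.
\end{enumerate}
Moreover, a query on all frames is stably defined by a propositional program iff it is additive and a field machine computes it in polynomial time.
\end{theorem}
\begin{proof}
\pcase{$1\Rightarrow2$} By Propositions~\ref{pr:descent} and~\ref{pr:table}.
\pcase{$2\Rightarrow3$} By Proposition~\ref{pr:eval}.
\pcase{$3\Rightarrow4$} Take $n=d+1$.
\pcase{$4\Rightarrow1$}
The frame $\W[d+1,c]$ has polynomial dimension, and a field machine can write down its generators.
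Lemma~\ref{lem:init} yields a basis of $F(\W)$.
If its vectors are the columns of $B$, the projection is $B(B^*B)^{-1}B^*$.
\pcase{All frames}
A stably defined query is computable in polynomial time by the same argument.
It is additive because each $\Gamma_n$ is.
Conversely, let $F$ be additive and computable in polynomial time, and let $\Gamma$ stably define its restriction to irreducible frames.
For $n>d$, the additive queries $F$ and $\Gamma_n$ agree on all irreducible summands of $\W$, and hence on $\W$.
\end{proof}

Propositional clauses contain no negation and no Kleene star, but these add nothing.

\begin{corollary}
Let $\varphi$ be a closed sentence of $\HDQL$, possibly containing quantum negation, Sasaki hook and Kleene star.
Interpret its symbols by queries on all frames that are stably defined by propositional programs.
Then the query denoted by $\varphi$ is stably defined by a propositional program.
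\end{corollary}
\begin{proof}
Intersection, orthocomplement and necessity over a fixed unitary action commute with isomorphisms and direct sums.
They are computable in polynomial time.
For iteration, $[\mathfrak b^*]X$ is the limit of the decreasing sequence $X_0=X$, $X_{j+1}=X\cap[\mathfrak b]X_j$, which is reached within $d$ steps.
Apply Theorem~\ref{th:basic}.
\end{proof}

The theorem could not have been proved by defining a basis.

\begin{example}\label{ex:quat}
Let $a,b$ be algebraically independent complex numbers of modulus $1$.
Consider the irreducible frame on one qubit with the gates $\hat u=aX$ and $\hat v=bZ$, where $X$ and $Z$ are the Pauli matrices.
Over $k=\QQ(i,a^2,b^2)$, the gates generate the quaternion algebra with $\hat u^2=a^2$, $\hat v^2=b^2$ and $\hat u\hat v=-\hat v\hat u$.
It is a division algebra, because $a^2$ and $b^2$ are independent indeterminates over $\QQ(i)$.
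It is closed under adjoints, so it contains the value of every circuit.
Its only projections are $0$ and $1$.
By Theorem~\ref{th:basic}, every query defined by a propositional program has the value $0$ or $H$ on this frame.
\end{example}

\section{Upper level}

We now allow all clauses and all frames.

\subsection{Execution}
A clause ranges over a space of large dimension, but it observes only a bounded number of quadratic forms.
Algorithms that exploit this situation go back to Barvinok~\cite{Bar}.

\begin{lemma}\label{lem:quad}
Fix a clause with variables $X$.
Let $B$ be the finite list of expressions $\hat\alpha x$, where $x\in X$ and the length of $\alpha$ is at most the depth of the terms of the clause.
Given a frame, a valuation and $\xi\in H^X$, let $\Phi(\xi)\in\RR^\kappa$ list the real and imaginary parts of the values at $\xi$ of
\[
\ip{m}{m'}\quad\text{and}\quad\ip{m}{P_rm'}\qquad(m,m'\in B,\ r\in\Prop),
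\]
where $P_r$ is the projection onto $r$.
There is a set $\mathcal S\subseteq\RR^\kappa$, semialgebraic over $\QQ$ and independent of the frame and the valuation, such that $\xi$ violates the clause iff $\Phi(\xi)\in\mathcal S$.
\end{lemma}
\begin{proof}
We show by induction that each scalar term has the value $f(\Phi(\xi))$ and each vector term $k$ has the value $\sum_mf_m(\Phi(\xi))\,m$.
Here the functions are semialgebraic over $\QQ$ and depend only on the term, and the sum involves only words no longer than the depth of $k$.
The algebraic operations and the gates are immediate, and inner products are expanded by sesquilinearity.
For $q(k)$, we have $\hat qk=\sum_mf_m\hat qm$.
Its squared norm is a semialgebraic function of $\Phi(\xi)$, and so is the normalizing factor.
Finally, $k\in r$ iff $\ip{k}{k}=\ip{k}{P_rk}$, which is again a semialgebraic condition on $\Phi(\xi)$.
\end{proof}

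\begin{theorem}\label{th:exec}
For each fixed program, a root machine computes the initial model over a given frame in polynomial time.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:init}, it suffices to find a violated instance of a clause, or to establish that there is none, in polynomial time.
Like every semialgebraic set over $\QQ$, the set $\mathcal S$ is a coordinate projection of the real zero set of an integer polynomial $p(\zeta,\eta)$.
This polynomial depends only on the clause.
Apply Theorem~\ref{th:GP} to $p$ and the quadratic map $(\xi,\eta)\mapsto(\Phi(\xi),\eta)$.
The degree of $p$ and the number of components of the map are constant, and there are $O(d)$ real variables.
\end{proof}

\subsection{Programs with a Bell measurement}
Let $\W^\Omega$ be the frame on $H\otimes\overline H=\End(H)$ with the inner product $\tr(a^*b)$.
Each $g\in G$ acts on the first factor, that is, by left multiplication.
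There is one new measurement, the projection $\beta$ onto the line spanned by $\Omega=1_H$.
In any orthonormal basis, $\Omega$ is the unnormalized Bell state $\sum_je_j\otimes\bar e_j$~\cite{Choi}.
So $\W^\Omega$ adds a reference system and a Bell measurement, and its construction involves no choice of basis.

A program $\Gamma$ and an exponent $e\geq1$ \emph{define $F$ with a Bell measurement} if, for all frames $\W$,
\[
F(\W)=\sum_{a\in\Gamma_n(\W^\Omega)}\ran a,\qquad\text{where }n=(d+1)^e.
\]
The right-hand side is the support of the answer on the original system.
It is a query for all $\Gamma$ and $e$.

\begin{theorem}\label{th:upper}
A query on all frames is definable with a Bell measurement iff a root machine computes it in polynomial time.
\end{theorem}
\begin{proof}
The forward implication follows from Theorem~\ref{th:exec}, since $\W^\Omega[n,c]$ can be written down in polynomial time.
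For the converse, let a root machine compute $F$ in polynomial time, and let $P$ be the projection onto $F(\W)$.
By Theorem~\ref{th:burnside}, $P$ belongs to $\A=\A(\W)$.

\pcase{An irreducible summand}
The subspace $\A\subseteq\End(H)$ is invariant under the generators of $\W^\Omega$, so it carries a frame $\V$.
Suppose that $\V$ is the orthogonal sum of two invariant subspaces.
One of them is not orthogonal to $\Omega$.
Being invariant under $\beta$, it contains $\Omega$, and hence all of $\A$.
So $\V$ is irreducible.
On its orthogonal complement, $\beta=0$.

\pcase{Reconstruction}
For $a\in\A$, let $\ell_a$ be left multiplication by $a$ on $\V$.
The map $a\mapsto\ell_a$ is an injective homomorphism, and $\beta\ell_a\beta=\tau(a)\beta$ with $\tau(a)=\tr(a)/d$.
We show that a root machine computes the coordinates of $\ell_P$ in polynomial time from $d$ and a table of $\V$.

The table gives the coordinates of $\ell_a$ for each word $a$ in the $\hat g$ and $\hat g^*$.
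From them we find a basis of $\A$ consisting of words, the action of the generators on it, and its Gram matrix $\tau(a^*b)$.
The Gram--Schmidt process gives an orthonormal presentation of $\A$, as a frame over $G$ with this inner product, and the coordinates of $1$.

We decompose this frame in the standard way (cf.~\cite{MKKK}).
As long as the commutant of a summand contains a nonscalar self-adjoint operator, we split the summand into the eigenspaces of that operator.
We then sort the irreducible summands by isomorphism type, by solving the linear equations for intertwiners.

Write $\W\cong\bigoplus_\pi\pi^{\oplus m_\pi}$ with distinct irreducible $\pi$ and $m_\pi\geq1$.
Exactly the same types occur in $\A$.
The $\pi$-isotypic part of $\A$ is $z_\pi\A$, where $z_\pi$ is the corresponding minimal central projection.
The component of $1$ in this part is $z_\pi$, whose squared norm is $m_\pi\dim(\pi)/d$.
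This determines $m_\pi$, and we can write down a frame $\W'\cong\W$.
We run the machine for $F$ on $\W'$ and express its output as a linear combination of the basis words.
Since $F$ is invariant under isomorphisms, the same combination in $\W$ is $P$.

\pcase{The circuit}
Apply Proposition~\ref{pr:table} to this machine, with $d$ built in and with the dimension bound $d^2+1$.
Multiply the output on the right by the generator $\beta$.
We obtain a circuit $D_d$ with root gates, constructible in time polynomial in $d$.
On every irreducible summand of $\W^\Omega$, each root gate receives the scalar coefficients of a real polynomial with exactly one nonnegative root.
On $\V$ the output is $\ell_P\beta$, whose range is $\CC P$.
On the other summands the output is $0$.

Choose $e$ so that the root gates of $D_d$ have at most $n=(d+1)^e$ arguments, and pad them with zero coefficients to exactly $n$.
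Let $C_n=D_d$ for $n=(d+1)^e$, and let $C_n$ be the zero circuit for other $n$.

\pcase{Root gates}
We extend the program of Proposition~\ref{pr:eval} for this family.
Roots are real, so the treatment of adjoints is unchanged.
Let the wiring relation $\sy{Arg}(j,\bar x,\bar z)$ say that node $\bar x$ carries the graph $\Gr_{12}$ of the $j$th coefficient of the root gate $\bar z$.
Add
\[
\sy{Arg}(j,\bar x,\bar z)\wedge\sy{val}(\bar x)\Rightarrow\sy{arg}(j,\bar z),\qquad
\sy{root}(j,\bar z)\Rightarrow\sy{val}(\bar z).
\]
Write $S$ and $Z$ for the increment and the zero projection of the first counter, $E_j$ for the projection onto track $j$, and $J$ for the swap of tracks $1$ and $2$.
All of them are given by terms.
An equation $k=k'$ abbreviates $\at{k-k'}\sy{null}$.
With $\lambda$ standing for $\ip{t}{t}$, we add one first-order clause:
\[
\forall y,y',t\cdot\ \at{y}\sy{arg}\ \wedge\ (1-Z)E_1(y-\lambda Sy)=0\ \wedge\ E_2y=y'-Sy'\ \Rightarrow\ \at{(1-\lambda J)ZE_1y}\sy{root}.
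\]

The scalar $\lambda$ ranges over $[0,\infty)$.
For fixed $\lambda$, the premises are linear in $(y,y')$.
The operators involved respect direct sums of frames and do not touch the other counters, and the conclusion has first counter $0$.
It follows that the initial model is still diagonal and still commutes with direct sums.

Fix the other counters, and let $y_j$ be the component of $y$ at the value $j$ of the first counter.
The second premise says that the first track of $y_j$ is $\lambda^jx$, where $x$ is the first track of $y_0$.
The third premise can be met by some $y'$ iff the second tracks of the $y_j$ sum to zero.
The conclusion is $(x,-\lambda x,0)$.
If $\sy{arg}(j,\bar z)=\Gr_{12}(a_j)$ with scalars $a_j$, the premises thus amount to $\big(\sum_ja_j\lambda^j\big)x=0$.
Hence $\sy{val}(\bar z)=\Gr_{12}(\lambda_0)$, where $\lambda_0$ is the unique nonnegative root.
If $\bar z$ is not a root gate, then $\sy{arg}(j,\bar z)=0$ and the clause contributes nothing.

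By induction along the network, the program evaluates $D_d$ correctly on each irreducible summand.
Therefore $\Gamma_n(\W^\Omega)=\CC P$, whose support is $F(\W)$.
\end{proof}

\subsection{The Bell measurement is necessary}
Let $G=\{q\}$, and let $\W_{k,l}$ be the frame in which $\hat q$ has rank $k$ and nullity $l$.

\begin{proposition}\label{pr:parity}
For every program $\Gamma$ there is $\kappa$ such that, for each $n$, the truth of $\Gamma_n(\W_{k,l})=0$ is the same for all $k,l\geq\kappa$.
\end{proposition}
\begin{proof}
Let $\kappa\geq1$ bound the constants of Lemma~\ref{lem:quad} for the clauses of $\Gamma$.
We have
\[
\W_{k,l}[n,c]=(\CC^k\otimes K_1)\oplus(\CC^l\otimes K_0),
\]
where $K_1=\W_{1,0}[n,c]$ and $K_0=\W_{0,1}[n,c]$.
The initial model is invariant under the automorphisms in $U(k)\times U(l)$.
So each symbol has the form $(\CC^k\otimes r_1)\oplus(\CC^l\otimes r_0)$.

Consider any valuation of this form and any clause.
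The map $\Phi$ is the sum of its restrictions to the $k+l$ summands.
Its range therefore consists of the sums of $k$ elements of $R_1$ and $l$ elements of $R_0$, where $R_\epsilon$ is its range on $K_\epsilon$.
Each $R_\epsilon$ is closed under multiplication by nonnegative reals.
By Carath\'eodory's theorem for cones, the range of $\Phi$ is the same for all $k,l\geq\kappa$.
By Lemma~\ref{lem:quad}, the families $(r_1,r_0)_{r\in\Prop}$ that satisfy $\Gamma$ are then the same for all $k,l\geq\kappa$, and so is the least of them.
\end{proof}

The frames $\W_{\kappa,\kappa+1}$ and $\W_{\kappa+1,\kappa}$ have the same dimension.
Hence no program expresses that the rank of $\hat q$ is even, however $n$ is chosen as a function of $d$.
A reference system without the Bell measurement does not help, since it only replaces $\W_{k,l}$ by $\W_{kd,ld}$.

\section{Conclusions}

We have matched two fragments of quantum logic programming with algebraic complexity classes, for finite-dimensional frames, closed symbols and an ancilla of logarithmically many qubits.
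Propositional clauses capture polynomial time of field machines on irreducible frames.
First-order clauses without Kleene star and quantum connectives, given a Bell measurement, capture polynomial time of root machines on all frames.
In both cases every program defines an invariant query, so the syntax is effective.
Together with Theorem~\ref{th:exec}, this gives a precise sense in which these fragments of the language of~\cite{Gai} are executable.

Descriptive complexity over the reals was initiated by Gr\"adel and Meer~\cite{GM}, whose logic for polynomial time uses a ranking of the underlying finite set.
The matrix query language of~\cite{BGBW} has no recursion, and its extension that captures arithmetic circuits~\cite{GMRV} iterates over the ordered standard basis.
Yamakami's quantum first-order logics~\cite{Yam} describe quantum computation in logarithmic time and space.
Our programs, in contrast, receive an abstract Hilbert space.

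Several ingredients of our proofs are classical.
Traces of words determine a frame by the argument of Specht~\cite{Spe}.
Computing a basis of words by closure is familiar from weighted automata~\cite{Tze}.
The density argument is Weyl's unitary trick, and splitting a matrix algebra by an eigenvalue of a generic element is standard in the theory of central simple algebras.
What we add is that Horn clauses can extract the multiplication table without a basis, and that an arbitrary polynomial-time field machine can be run from that table.

The results have limits.
Frames carry only unary operations, so our theorems do not bear on Gurevich's problem for graphs.
Our cost measure is algebraic.
For entries in $\QQ(i)$, the ground queries of a fixed propositional program can be answered in randomized polynomial bit time, since the tests of a field machine ask whether a straight-line program evaluates to zero~\cite{ABKM}.
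However, we do not have a capturing theorem for bit complexity.
We also do not know a language for the non-additive polynomial-time queries of field machines on all frames: splitting many simple blocks at once may require a field extension of exponential degree.
Finally, the expressive power of first-order clauses with Kleene star remains to be determined.

\end{document}
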